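# Non-parametric estimation under strong dependence when the time order is lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-parametric regression with a bounded time trend, Gaussian $I(d)$ errors with $1/2<d<3/2$, and i.i.d. covariates independent of the errors. The $n$ covariate–response pairs are available only as an unordered set. For the difference between the values of an $s$-Hölder regression function at two points, we show that the minimax rate in probability is $N^{-s/(2s+1)}$. Here $N=n^{2-2d}$ if $d<5/6$, $N=n^{1/3}\log n$ if $d=5/6$, and $N=n^{d-1/2}$ if $d>5/6$, whereas $N=n$ when the order is known. Beyond $d=5/6$, stronger dependence therefore makes the unordered problem easier. An estimator that differences all pairs of observations attains the rate, with a bandwidth depending on $d$ and $s$. We also find the rate when time stamps are rounded to blocks of growing length.

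**Keywords:** Differencing; fractional integration; minimax rate; missing time stamps; non-parametric regression; unit root.

## 1. INTRODUCTION

Strong dependence slows non-parametric regression under an equally spaced design (Hall and Hart, 1990). With i.i.d. covariates and stationary errors independent of them, the loss of rate is confined to the overall level of the regression function; see Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009). Zhao et al. (2014) considered the model

$$Y_i=\mu(X_i)+g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with i.i.d. covariates $X_i$ and a trend $g$. By smoothing $Y_i-Y_{i-1}$ against $X_i$, they estimated $\mu$ up to a constant at the rate for independent data, and they compared this method with direct kernel smoothing.

These two methods do not need the same data. Direct smoothing uses only the set of pairs $(X_i,Y_i)$, while differencing must know which observation came before which. That information disappears when records are shuffled for confidentiality or carry only a coarse date. How much of the gain from differencing can be recovered without it?

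In this article, we answer the question for Gaussian $I(d)$ errors with $1/2<d<3/2$. In this range differencing still gives the independent-data rate, and direct smoothing does not. We show that the order is indispensable for that rate, but that the cost of losing it is not monotone in $d$ and is greatest at $d=5/6$. For random walk errors, $n$ unordered observations are worth $\sqrt n$ ordered ones.

We know of no earlier minimax result for this problem. Burman et al. (2026) studied a linear model with dependent errors in which the same unknown permutations act in every block and also separate covariates from responses. Smiga et al. (2023) studied the Fisher information that an empirical distribution carries about a parameter of the dynamics. Our lower bound involves shuffled normal vectors, for which see Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025). The value $d=5/6$ corresponds to Hurst index $1/3$, the known threshold for spatial differentiability of fractional Brownian local time; see Jaramillo et al. (2021).

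We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants. The letters $c,C$ denote positive constants depending only on the fixed quantities in conditions A1–A5 of the Appendix. The $N(0,w)$ density is $\varphi_w$.

## 2. ESTIMATION WITHOUT THE TIME ORDER

Since (1) identifies $\mu$ only up to a constant, we fix $x\ne x_0$ and estimate

$$\Delta=\mu(x)-\mu(x_0).$$

We assume that $\mu$ belongs to a Hölder ball $\mathcal H(s,M)$, $s>0$. Put $e_i=g(i/n)+\varepsilon_i$ and $K_i=b_n^{-1}K\{(x-X_i)/b_n\}$, where $K$ is a kernel, $b_n\to0$ and $nb_n\to\infty$. The estimators compared by Zhao et al. (2014) are

$$\hat\mu(x)=\frac{\sum_{i\ge1}K_iY_i}{\sum_{i\ge1}K_i},\qquad \tilde\mu(x)=\frac{\sum_{i\ge2}K_i(Y_i-Y_{i-1})}{\sum_{i\ge2}K_i}.$$

The average $\bar e$ cancels from $\hat\mu(x)-\hat\mu(x_0)$. The remaining contribution of the errors is governed by

$$\operatorname{var}\Big\{\frac1n\sum_{i}K_i(e_i-\bar e)\Big\}=\frac{\operatorname{var}(K_1)}{n^2}\,E\sum_i(e_i-\bar e)^2.\tag{2}$$

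For stationary errors with finite variance, (2) is $O\{1/(nb_n)\}$, so the usual rate for $\Delta$ is available without the order.

Differencing, however, needs only $\eta_i=\varepsilon_i-\varepsilon_{i-1}$ to be stationary. From now on, $\{\eta_i\}$ is Gaussian with spectral density

$$f_\eta(\omega)\asymp|\omega|^{1-2H},\quad 0<|\omega|\le\pi,\qquad H=d-1/2\in(0,1).\tag{3}$$

Then $\operatorname{var}(\varepsilon_{i+k}-\varepsilon_i)\asymp k^{2H}$, and (2) has order $1/(n^{1-2H}b_n)$. For $H\ge1/2$ it diverges.

In contrast, let $\tilde e_i$ be the differences $e_i-e_{i-1}$, centred at their average. Given the errors, $\sum_{i\ge2}K_i\{\tilde e_i-\mu(X_{i-1})+E\mu(X_1)\}$ has mean zero and 1-dependent terms, so its variance is $O(n/b_n)$. The usual bias calculation then gives

$$\tilde\mu(x)-\tilde\mu(x_0)-\Delta=O_P\{b_n^s+(nb_n)^{-1/2}\}.\tag{4}$$

To describe the loss of order, let $T=T_n$ divide $n$, and cut $\{1,\dots,n\}$ into blocks $\mathcal B$ of $T$ consecutive times. Call an estimator *$T$-symmetric* if permuting the pairs $(X_i,Y_i)$ within blocks does not change it. Thus $T=1$ means exact time stamps and $T=n$ means none. Define

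$$\Sigma_T=\sum_{k=1}^Tk^{-3H},\qquad N=nT^{H-1}\Sigma_T.\tag{5}$$

**Theorem 1.** Assume A1–A2 and let $g=0$. There is $c>0$ such that, for all large $n$, all $T$ dividing $n$ and every $T$-symmetric estimator $\hat\Delta$,

$$\sup_{\mu\in\mathcal H(s,M)}P\big\{|\hat\Delta-\Delta|\ge cN^{-s/(2s+1)}\big\}\ge\frac14.$$

The estimator may depend on the laws of the errors and covariates.

For $T=1$ we have $N=n$, which matches (4). In general,

$$N\asymp\begin{cases}nT^{-2H},&0<H<1/3;\\ nT^{-2/3}\log(1+T),&H=1/3;\\ nT^{H-1},&1/3<H<1.\end{cases}\tag{6}$$

**Remark 1.** The proof has two steps. Lemma 1 compares the Fisher information of a shuffled normal vector with that of the corresponding i.i.d. mixture. Their difference is the gap between the risks of the separable and permutation-invariant oracles in compound decision theory. For means in a long interval, the bounds of Liang and Han (2025) carry a logarithmic factor. We avoid such a factor by a direct argument based on transpositions. Lemma 3 then bounds the information of the mixture, which is a smoothed occupation measure of the errors, one time scale at a time.

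**Example 1** (Unit root). A Gaussian random walk satisfies (3) with $H=1/2$. So does a Gaussian ARIMA$(p,1,q)$ process with causal and invertible ARMA part. Here $N\asymp n/\sqrt T$.

**Example 2** (Fractional integration). Let $\{\eta_i\}$ be Gaussian FARIMA$(p,d-1,q)$ with causal and invertible ARMA part and $1/2<d<3/2$. Then (3) holds. Without time stamps, $d=3/4$ and $d=1$ give the same order $N\asymp\sqrt n$.

**Example 3** (Fractional Brownian motion). If $\varepsilon_i$ is fractional Brownian motion at time $i$, then (3) holds with $H$ equal to its Hurst index.

## 3. NON-PARAMETRIC ESTIMATION VIA ALL PAIRWISE DIFFERENCES

We cannot tell which pairs in a block are close in time, but we can difference all of them. At lag $k$, the error difference has a density whose curvature at zero is of order $k^{-3H}$. The pooled differences therefore have a peak with expected curvature of order $n\Sigma_T$, and the covariate effect shifts this peak. The peak is obscured by pairs that are far apart in time and close in value by accident. A typical response has about $T^{1-H}$ such neighbours, and this number decreases as the dependence grows. The ratio of these two quantities is $N$.

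To locate the peak, take a small constant $u_0$ as in A5 and put

$$\psi(t)=\int_0^{u_0}u\sin(ut)\,du,\qquad U(t)=\sum_{\mathcal B}\ \sum_{i,j\in\mathcal B,\ i\ne j}K_i\,\psi(Y_i-Y_j-t).\tag{7}$$

Let $\check\mu(x)$ be the smallest minimizer of $|U(t)|$ over $[-2M,2M]$. This estimator is $T$-symmetric.

**Remark 2.** Estimating a shift from all pairwise differences goes back to Hodges and Lehmann (1963). Honoré and Powell (1994) used such differences in regression, and Gamboa et al. (2007) aligned curves by a Fourier criterion. The function $\psi$ in (7) tends to zero at infinity and has a fixed scale. It thus responds to detail much finer than the spread $T^H$ of the responses in a block.

**Theorem 2.** Assume A1–A5, $T\to\infty$, $b_n\to0$ and $Nb_n\to\infty$. Uniformly over $\mu$ and $g$ satisfying A3,

$$\check\mu(x)-\check\mu(x_0)-\Delta=O_P\big\{b_n^s+(Nb_n)^{-1/2}\big\}.$$

Taking $b_n\asymp N^{-1/(2s+1)}$ and using Theorem 1 gives the main conclusion.

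**Corollary 1.** Assume A1–A3 and $T\to\infty$.

(i) The minimax rate in probability for $T$-symmetric estimators of $\Delta$ is $N^{-s/(2s+1)}$. Since $N/n\to0$, none of them attains the rate $n^{-s/(2s+1)}$ of $\tilde\mu$ uniformly over $\mathcal H(s,M)$.

(ii) For $T=n$,

$$N\asymp\begin{cases}n^{2-2d},&1/2<d<5/6;\\ n^{1/3}\log n,&d=5/6;\\ n^{d-1/2},&5/6<d<3/2.\end{cases}$$

The same $\psi$ serves in all three regimes. It requires only upper bounds on $M$ and $\operatorname{var}(\eta_1)$, although the best bandwidth depends on $d$ and $s$.

## 4. A COMPARISON OF THE ESTIMATORS

Say that an estimator has effective sample size $n_*$ if its stochastic term, as given by (2), (4) or Theorem 2, is $(n_*b_n)^{-1/2}$. Table I lists these sizes, with $T=n$ for $\check\mu$.

**Table I.** Effective sample sizes.

| Memory parameter | $\hat\mu$ (no order) | $\check\mu$ (no order, optimal) | $\tilde\mu$ (order known) |
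|---|---|---|---|
| $1/2<d<5/6$ | $n^{2-2d}$ | $n^{2-2d}$ | $n$ |
| $d=5/6$ | $n^{1/3}$ | $n^{1/3}\log n$ | $n$ |
| $5/6<d<1$ | $n^{2-2d}$ | $n^{d-1/2}$ | $n$ |
| $1\le d<3/2$ | bounded | $n^{d-1/2}$ | $n$ |

For $d<5/6$, direct smoothing is already rate optimal for unordered data, so the improvement in rate from differencing is entirely due to knowing the order. For $d>5/6$, a polynomial part of that improvement survives shuffling, and the exponent of $N$ tends to one as $d\uparrow3/2$.

These comparisons concern asymptotic rates. We have not studied sharp constants, finite sample performance, non-Gaussian errors, or the cases $d=1/2$ and $d\ge3/2$.

## APPENDIX: ASSUMPTIONS AND PROOFS

Let $s_0$ be the largest integer smaller than $s$. The class $\mathcal H(s,M)$ consists of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,s_0$ are bounded by $M$, the last being $(s-s_0)$-Hölder with constant $M$.

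**A1** The $X_i$ are i.i.d. and independent of $\{\varepsilon_i\}$. Their density $f_X$ is positive at $x$ and $x_0$, and agrees near these points with a member of $\mathcal H(s,M')$ for some $M'$.

**A2** $\varepsilon_0=0$, and $\{\eta_i\}$ is a centred stationary Gaussian sequence satisfying (3).

**A3** $\mu\in\mathcal H(s,M)$, and $|g(t)-g(t')|\le M$ for all $t,t'\in[0,1]$.

**A4** $K$ is bounded with bounded support, $\int K=1$, and $\int u^kK(u)\,du=0$ for $1\le k\le s_0$.

**A5** $u_0$ is fixed and $0<4u_0\le1/\max\{1,M,\operatorname{var}(\eta_1)^{1/2}\}$.

Write $v(k)=\operatorname{var}(\varepsilon_k)$. Fractional Gaussian noise has spectral density proportional to $(1-\cos\omega)\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-2H-1}$ (Beran, 1994), which satisfies (3). Hence every linear combination of increments of $\varepsilon$ has variance within constant factors of its variance under fractional Brownian motion. In particular, $v(k)\asymp k^{2H}$. Moreover, for integers $t_0\le\dots\le t_p$ with $p\le3$,

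$$\operatorname{var}\Big\{\sum_{l=1}^pa_l(\varepsilon_{t_l}-\varepsilon_{t_{l-1}})\Big\}\ge c\sum_{l=1}^pa_l^2(t_l-t_{l-1})^{2H},\tag{A.1}$$

because fractional Brownian motion has this local nondeterminism property (Berman, 1973; Pitt, 1978).

### Proof of Theorem 1

For a function $\Lambda(y)=\sum_{i=1}^T\varphi_w(y-m_i)$, put $z_i=(y-m_i)/\sqrt w$. For $p=1,2$ and $B>0$, define

$$\Lambda^*(y)=\sum_i(1+|z_i|)^4\varphi_w(y-m_i),\qquad I_p(\Lambda)=\int\frac{(\Lambda^{(p)})^2}{\Lambda},\qquad R(\Lambda,B)=\int\frac{B\Lambda^*}{B+\Lambda}.$$

By the Cauchy–Schwarz inequality, $I_p(\Lambda)\le CTw^{-p}$.

**Lemma 1.** Let $y_i\sim N(m_i,1)$, $1\le i\le T$, be independent, and let $\pi$ be an independent uniform permutation. Let $q$ be the density of $\tilde y=(y_{\pi(1)},\dots,y_{\pi(T)})$. Then, with $w=1$,

$$\mathcal J(m):=E\|\nabla\log q(\tilde y)\|^2\le2I_1(\Lambda)+CR(\Lambda,1).$$

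*Proof.* Put $f_i=\varphi_1(\cdot-m_i)$ and $\xi_i=y_i-m_i$. Given $\tilde y$, the probability of $\pi$ is proportional to $\prod_af_{\pi(a)}(\tilde y_a)$, and

$$-\partial_a\log q(\tilde y)=E(\xi_{\pi(a)}\mid\tilde y).$$

Let $p_{ij}(y,\cdot)$ be the uniform density on $[y-h,y+h]$, where $h=1/(1+|z_i|+|z_j|)$. Define

$$W_{ij}(y,y')=\frac{(m_j-m_i)f_j(y)\,p_{ij}(y,y')}{\{1+\Lambda(y)\}f_j(y')},\qquad Z_i=\sum_{j\ne i}W_{ij}(y_i,y_j).$$

The product $f_i(y)f_j(y')W_{ij}(y,y')$ changes sign when $i$ and $j$ are exchanged. For $a\neq b$, pairing $\pi$ with $\pi\circ(a\,b)$ therefore gives $E\{W_{\pi(a)\pi(b)}(\tilde y_a,\tilde y_b)\mid\tilde y\}=0$. Thus $E(Z_{\pi(a)}\mid\tilde y)=0$, and Jensen's inequality yields

$$\mathcal J(m)\le\sum_iE(\xi_i-Z_i)^2.$$

Condition on $y_i=y$. Since $m_j-m_i=z_i-z_j$ and $\Lambda'=-\sum_jz_jf_j$,

$$E(\xi_i-Z_i\mid y_i=y)=z_i-\frac{z_i\Lambda+\Lambda'}{1+\Lambda}=\frac{z_i-\Lambda'}{1+\Lambda}.$$

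Squaring, integrating against $f_i$ and summing over $i$ gives at most $2R(\Lambda,1)+2I_1(\Lambda)$.

The terms of $Z_i$ are conditionally independent, and $f_j(y)/f_j(y')\le e^{3/2}$ when $|y'-y|\le h$. Hence

$$\operatorname{var}(Z_i\mid y_i=y)\le\frac{C}{(1+\Lambda)^2}\sum_j(1+|z_i|+|z_j|)^3f_j(y).$$

Integrating against $f_i$ and summing gives at most $C\int\Lambda\Lambda^*/(1+\Lambda)^2\le CR(\Lambda,1)$. □

**Lemma 2.** For each $\delta>0$ there is $C_\delta$, depending only on $\delta$, such that

$$R(\Lambda,B)\le C_\delta\int\min(B,\Lambda)+\delta w^2I_2(\Lambda).$$

*Proof.* Let $L_t=\Lambda*\varphi_t$. For a suitable $C'_\delta$, we have $(1+|z|)^4\varphi_1(z)\le C'_\delta\varphi_1(z)+\delta\varphi_2(z)$. So

$$\Lambda^*\le C'_\delta\Lambda+\delta L_w\le(C'_\delta+2\delta)\Lambda+2\delta\big(\sqrt{L_w}-\sqrt\Lambda\big)^2.$$

The heat equation gives $\partial_t\sqrt{L_t}=L_t''/(4\sqrt{L_t})$, and Cauchy–Schwarz gives $I_2(L_t)\le I_2(\Lambda)$. Therefore $\int(\sqrt{L_w}-\sqrt\Lambda)^2\le w^2I_2(\Lambda)/16$. Multiply the display by $B/(B+\Lambda)$ and integrate. □

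We next split the errors into components with finite ranges of dependence. This is a standard device in mathematical physics; see Hainzl and Seiringer (2002). Let $\chi$ be a smooth, even, positive definite function with $\chi(0)=1$ that vanishes outside $(-1,1)$. By scaling,

$$\int_0^\infty\{1-\chi(k/t)\}t^{2H-1}dt=c_\chi|k|^{2H},\qquad0<c_\chi<\infty.\tag{A.2}$$

Put $A_0=(0,1]$ and $A_j=(2^{j-1},2^j]$ for $j\ge1$. Let $(\zeta_{j,i})_i$, $j\ge0$, be independent centred stationary Gaussian sequences with lag-$k$ covariances

$$2H\kappa\int_{A_j}\chi(k/t)\,t^{2H-1}dt.$$

The $j$th covariance vanishes for $|k|\ge2^j$.

By (A.2), the spectral densities of the differenced sequences add up to a constant times $\kappa$ times that of fractional Gaussian noise. For small $\kappa>0$, this sum is at most $f_\eta$. Multiplying the responses by a constant, we may assume $\kappa=1$. Let $J$ be the smallest integer with $2^J\ge T$. We can then realize the errors as

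$$\varepsilon_i=\sum_{j=0}^J(\zeta_{j,i}-\zeta_{j,0})+\rho_i,\tag{A.3}$$

where $\rho$ is a centred Gaussian sequence with stationary increments, independent of the $\zeta_j$.

For $0\le j\le J$, define

$$w_j=4^{jH},\quad B_j=2^{j(1-H)},\quad m_{j,i}=\rho_i+\sum_{l=j+1}^J\zeta_{l,i},\quad \Lambda_j(y)=\sum_{i=1}^T\varphi_{w_j}(y-m_{j,i}).$$

Let $\mathcal F_j$ be generated by $\rho$ and the $\zeta_l$ with $l>j$. For $j\ge1$, $\operatorname{var}(\zeta_{j,i})=w_j-w_{j-1}$. Hence $E(\Lambda_{j-1}\mid\mathcal F_j)=\Lambda_j$, and likewise for derivatives in $y$.

**Lemma 3.** $E\{I_1(\Lambda_0)+R(\Lambda_0,1)\}\le CT^H\Sigma_T$.

*Proof.* We first show that, for $p=1,2$ and $1\le j\le J$,

$$EI_p(\Lambda_{j-1})\le EI_p(\Lambda_j)+Cw_j^{-p}ER(\Lambda_j,B_j).\tag{A.4}$$

Fix $y$, and let $E_j$ denote expectation given $\mathcal F_j$. Cut $\{1,\dots,T\}$ into runs of $2^j$ consecutive times, the last possibly shorter. Let $V_\nu$ be the contribution of run $\nu$ to $V=\Lambda_{j-1}(y)$. Then

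$$0<V_\nu\le2^j(2\pi w_{j-1})^{-1/2}\le B_j.$$

Put $\lambda=\Lambda_j(y)$, $\sigma=\Lambda_j^{(p)}(y)/\lambda$, $G_\nu=V_\nu^{(p)}-\sigma V_\nu$ and $G=\sum_\nu G_\nu$. Given $\mathcal F_j$, the pair $(G_\nu,V_\nu)$ is independent of the family of pairs with $|\nu'-\nu|\ge2$. As $E_jG=0$ and $E_jV=\lambda$,

$$E_j\{(V^{(p)})^2/V\}=\sigma^2\lambda+E_j(G^2/V).\tag{A.5}$$

Similarly,

$$\tau:=\sum_\nu E_j(G_\nu^2/V_\nu)=\sum_\nu E_j\{(V_\nu^{(p)})^2/V_\nu\}-\sigma^2\lambda\le Cw_j^{-p}\Lambda_j^*(y).\tag{A.6}$$

To verify the last inequality, note that Cauchy–Schwarz bounds the sum by $Cw_{j-1}^{-p}E_j\Lambda_{j-1}^*(y)$. As a function of $t$, the product $\varphi_{w_{j-1}}(t)\varphi_{w_j-w_{j-1}}(a-t)$ equals $\varphi_{w_j}(a)$ times a normal density with mean $aw_{j-1}/w_j$ and variance at most $w_{j-1}$. Taking $a=y-m_{j,i}$ gives $E_j\Lambda_{j-1}^*\le C\Lambda_j^*$.

Cauchy–Schwarz also gives $G^2/V\le\sum_\nu G_\nu^2/V_\nu$, so $E_j(G^2/V)\le\tau$. When $\lambda\ge12B_j$, this bound can be improved. First,

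$$E_j(G^2/V;\,V\ge\lambda/2)\le\frac2\lambda E_jG^2\le\frac6\lambda\sum_\nu E_jG_\nu^2\le\frac{6B_j\tau}\lambda.$$

Second, $V<\lambda/2$ implies $V_{-\nu}:=\sum_{|\nu'-\nu|\ge2}V_{\nu'}<\lambda/2$ for every $\nu$. Conditionally, $V_{-\nu}$ is independent of $(G_\nu,V_\nu)$, with mean at least $3\lambda/4$ and variance at most $3B_j\lambda$. By Chebyshev's inequality,

$$E_j(G^2/V;\,V<\lambda/2)\le\sum_\nu E_j(G_\nu^2/V_\nu)\,P(V_{-\nu}<\lambda/2\mid\mathcal F_j)\le\frac{48B_j\tau}\lambda.$$

In all cases, therefore, $E_j(G^2/V)\le C\tau B_j/(B_j+\lambda)$. Insert this and (A.6) into (A.5), integrate over $y$ and take expectations to obtain (A.4).

Next we show that

$$E\int\min(B_j,\Lambda_j)\le CB_jT^H,\qquad0\le j\le J.\tag{A.7}$$

We have $E(m_{j,i}-m_{j,i'})^2\le C|i-i'|^{2H}$. By the Sudakov–Fernique comparison with fractional Brownian motion, the interval spanned by $m_{j,1},\dots,m_{j,T}$ has expected length at most $CT^H$. At distance $t$ outside this interval,

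$$\min(B_j,\Lambda_j)\le B_j^{1-H}\{T\varphi_{w_j}(t)\}^H.$$

The integral of the right side is at most $CT^H(B_j\sqrt{w_j})^{1-H}=CT^HB_j$. This proves (A.7).

Now put

$$\alpha_j=T^H2^{j(1-3H)},\qquad\beta_j=w_jEI_2(\Lambda_j),\qquad R_j=ER(\Lambda_j,B_j)/w_j.$$

Lemma 2 with (A.7), and (A.4) with $p=2$, give respectively

$$R_j\le CC_\delta\alpha_j+\delta\beta_j,\qquad\beta_{j-1}\le4^{-H}(\beta_j+CR_j),$$

where $C$ does not depend on $\delta$. Fix $\delta$ so that $4^{-H}(1+C\delta)<1$. Both $\beta_J$ and $EI_1(\Lambda_J)$ are at most $CT/w_J\le C\alpha_J$. Summing the recursion yields $\sum_j\beta_j\le C\sum_j\alpha_j$, and hence $\sum_jR_j\le C\sum_j\alpha_j$. By (A.4) with $p=1$, the same bound holds for $EI_1(\Lambda_0)$. Finally, $R_0=ER(\Lambda_0,1)$, and $\sum_j\alpha_j\le CT^H\Sigma_T$ because $2^J<2T$. □

To finish the proof of Theorem 1, shuffle the pairs uniformly and independently within each block. This does not change a $T$-symmetric estimator. In addition, reveal $m_i=\varepsilon_i-\zeta_{0,i}$ for $1\le i\le n$. By (A.3), given $m$, the errors are independent $N(m_i,1)$ variables.

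The quantity $\mathcal J$ is unchanged by a common shift of the means. Up to such a shift, the means in each block have the law of $(m_{0,i})_{i\le T}$. Lemmas 1 and 3 therefore give

$$\sum_{\mathcal B}E\mathcal J\{(m_i)_{i\in\mathcal B}\}\le C\frac nT\,T^H\Sigma_T=CN.\tag{A.8}$$

Let $h_n=N^{-1/(2s+1)}$, which tends to zero since $N\ge n^H$. Take a smooth $\phi_0$ supported on $[-1,1]$ with $\phi_0(0)=1$, and set

$$\phi(t)=h_n^s\Big\{\phi_0\Big(\frac{t-x}{h_n}\Big)-E\phi_0\Big(\frac{X_1-x}{h_n}\Big)\Big\}.$$

For large $n$, we have $E\phi(X_1)=0$, $E\phi^2(X_1)\le C/N$ and $\phi(x)-\phi(x_0)=h_n^s$. Also, $\theta\phi\in\mathcal H(s,M)$ whenever $|\theta|$ is below a fixed constant.

Consider the submodel $\mu=\theta\phi$. The shuffled covariates $\tilde X_a$ are i.i.d. and independent of $m$ and the shuffled errors. The score for $\theta$ is the sum over blocks of $-\sum_a\phi(\tilde X_a)\,\partial_a\log q$, where each block's $q$ is evaluated at its shuffled errors. Cross terms vanish because $E\phi(X_1)=0$. By (A.8), the Fisher information is at most $C$ for every $\theta$.

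The Hellinger distance between the laws at $0$ and $\theta$ is thus at most $C|\theta|$. For a small fixed $\theta>0$, their total variation distance is at most $1/2$, while their values of $\Delta$ differ by $\theta h_n^s$. Under one of these two laws, $P(|\hat\Delta-\Delta|\ge\theta h_n^s/2)\ge1/4$. □

### Proof of Theorem 2

All bounds below are uniform over $\mu$ and $g$ satisfying A3. With $\mathrm i=\sqrt{-1}$, put

$$\Pi(u)=\sum_{\mathcal B}\Big|\sum_{j\in\mathcal B}e^{\mathrm iue_j}\Big|^2,\qquad Q=\int_0^{u_0}u^2\Pi(u)\,du.$$

**Lemma 4.** If $T\to\infty$, then $P(Q\ge2nu_0^3)\to1$ and $n\Sigma_T/Q=O_P(1)$.

*Proof.* Let $0<r\le u_0$ satisfy $\ell:=r^{-1/H}\le T$, and put $Q_r=\int_{r/2}^ru^2\Pi(u)\,du$. Since $u_0M\le1/4$ and $\cos(1/4)>0.96$,

$$EQ_r\ge0.96\,\frac nT\sum_{i,j=1}^T\int_{r/2}^ru^2e^{-u^2v(|i-j|)/2}du\ge cnr^3\ell.\tag{A.9}$$

We claim that, with $\gamma=\min\{H,(1-H)/2\}$,

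$$\operatorname{var}(Q_r)\le C(nr^3\ell)^2(\ell/T)^{\gamma}.\tag{A.10}$$

By Minkowski's inequality, it suffices to treat one block, with $n$ replaced by $T$. Write $S=u(\varepsilon_i-\varepsilon_j)$ and $S'=u'(\varepsilon_{i'}-\varepsilon_{j'})$. The trend contributes only factors of modulus one, so the variance for one block is at most

$$r^4\sum_{i,j,i',j'}\iint_{[r/2,r]^2}\Big|e^{-\operatorname{var}(S-S')/2}-e^{-\{\operatorname{var}(S)+\operatorname{var}(S')\}/2}\Big|\,du\,du'.\tag{A.11}$$

Sort the four indices, breaking ties by a fixed rule. Let $k_1,k_2,k_3$ be the successive gaps and $D_1,D_2,D_3$ the corresponding increments of $\varepsilon$. Each ordering and triple of gaps occurs at most $T$ times. We have $S-S'=\sum_la_lD_l$ with $|a_1|,|a_3|\ge r/2$. We use repeatedly that $\sum_{k\ge0}k^ae^{-c(k/\ell)^{2H}}\le C\ell^{1+a}$ for fixed $a\ge0$.

Suppose first that the two earliest indices come from different pairs. Then $|a_2|\ge|u-u'|$, and

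$$\sum_{k_2<T}\iint e^{-c(u-u')^2k_2^{2H}}du\,du'\le CrT^{1-H}.$$

By (A.1), the first exponential in (A.11) contributes at most $Cr^5\ell^2T^{2-H}=C(Tr^3\ell)^2(\ell/T)^H$. Also $|i-j|+|i'-j'|\ge k_1+k_2+k_3$, so the second exponential contributes at most $Cr^6T\ell^3=C(Tr^3\ell)^2\ell/T$.

Suppose instead that the two earliest indices form one of the pairs. By the mean value theorem and (A.1), the integrand is at most

$$r^2|\operatorname{cov}(D_1,D_3)|\exp\{-c(k_1/\ell)^{2H}-c(k_3/\ell)^{2H}\}.$$

The lag-$k_3$ increments of $\varepsilon$ form a stationary sequence with spectral density at most

$$C\min(k_3,|\omega|^{-1})^2|\omega|^{1-2H}\le Ck_3^{1+H}|\omega|^{-H}.$$

Any sum of $T$ consecutive such increments, with arbitrary signs, therefore has variance at most $C(k_3T)^{1+H}$. To see this, bound the squared transfer function by $T^2$ on $|\omega|\le1/T$, and use Parseval's identity elsewhere. Choosing the signs of the covariances and applying Cauchy–Schwarz gives

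$$\sum_{k_2<T}|\operatorname{cov}(D_1,D_3)|\le Ck_1^H(k_3T)^{(1+H)/2}.$$

This case contributes at most

$$Cr^8T\ell^{2+H}(\ell T)^{(1+H)/2}=C(Tr^3\ell)^2(\ell/T)^{(1-H)/2},$$

which proves (A.10).

Now take $r=u_0$. Since $v(k)\le k^2v(1)$, A5 gives $u_0^2v(k)\le k^2/16$. By (A.9),

$$\liminf_n\frac{EQ_{u_0}}{nu_0^3}\ge0.96\cdot\frac7{24}\sum_{k\in\mathbb Z}e^{-k^2/32}\ge0.28\,(\sqrt{32\pi}-1)>2.$$

As $\operatorname{var}(Q_{u_0})=o(n^2)$, the first assertion follows.

For the second assertion, fix $A>1$ and sum $Q_r$ over those $r=2^{-p}u_0$, $p\ge0$, for which $\ell\le T/A$. This sum is at most $Q$. Let $S_A$ be the sum of $r^3\ell=\ell^{1-3H}$ over the same values. By (A.9), (A.10) and the inequalities of Minkowski and Chebyshev,

$$P(Q<cnS_A)\le CA^{-\gamma}.$$

The values of $\ell$ form a geometric progression, so $S_A\ge c_A\Sigma_T$ for large $T$, with $c_A>0$. Since $A$ is arbitrary, the assertion follows. □

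**Lemma 5.** Let $U_0(t)=U(t)-E\{U(t)\mid\varepsilon\}$. Then

$$E\sup_{|t|\le2M}U_0^2(t)\le Cb_n^{-1}nT^{1-H}\Sigma_T.$$

*Proof.* Define

$$\Theta=\sum_{i,j,j'=1}^T\iint_{[-u_0,u_0]^2}|uu'|\exp\Big[-\tfrac12\operatorname{var}\{u(\varepsilon_i-\varepsilon_j)-u'(\varepsilon_i-\varepsilon_{j'})\}\Big]du\,du'.$$

Sort the three indices, with gaps $k_1,k_2$ and increments $D_1,D_2$. The variable in braces is $a_1D_1+a_2D_2$, where, up to sign, $a_1$ and $a_2$ are two of $u$, $u'$ and $u-u'$. This change of variables has Jacobian of modulus one, and $|uu'|\le2(a_1^2+a_2^2)$. By (A.1),

$$\begin{aligned}\Theta&\le CT\sum_{k_1,k_2<T}\iint_{[-1,1]^2}(a_1^2+a_2^2)e^{-c(a_1^2k_1^{2H}+a_2^2k_2^{2H})}da_1\,da_2\\&\le CT\sum_{k_1,k_2<T}(1+k_1)^{-3H}(1+k_2)^{-H}\le CT^{2-H}\Sigma_T.\end{aligned}$$

Fix $t$ and one block, and put

$$h_{ij}=K_i\psi(Y_i-Y_j-t)=\frac{K_i}{2\mathrm i}\int_{-u_0}^{u_0}u\,e^{\mathrm iu\{\mu(X_i)-\mu(X_j)-t\}}e^{\mathrm iu(e_i-e_j)}du.$$

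Apply the Hoeffding decomposition conditionally on $\varepsilon$. It bounds $E\operatorname{var}(\sum_{i\ne j}h_{ij}\mid\varepsilon)$ by

$$2\sum_iE\Big\{\sum_{j\ne i}E(h_{ij}\mid X_i,\varepsilon)\Big\}^2+2\sum_jE\Big\{\sum_{i\ne j}E(h_{ij}\mid X_j,\varepsilon)\Big\}^2+2\sum_{i\ne j}Eh_{ij}^2.$$

The variable $h_{ij}$ and its two conditional expectations all have the form $\int ua(u)e^{\mathrm iu(e_i-e_j)}du$. Here $a$ is independent of $\varepsilon$ and bounded in modulus by $|K_i|$ or $E|K_i|$. Expand the squares and integrate over $\varepsilon$ first. Each of the three sums is then at most $E(K_1^2)\Theta\le C\Theta/b_n$.

The blocks are independent given $\varepsilon$, so $EU_0^2(t)\le C(n/T)\Theta/b_n$. Differentiation in $t$ only multiplies $a(u)$ by $-\mathrm iu$, so $U_0'(t)$ obeys the same bound. The lemma follows from

$$\sup_{|t|\le2M}U_0^2(t)\le C\int_{-2M}^{2M}\{U_0^2+(U_0')^2\}.\qquad\square$$

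To finish the proof of Theorem 2, define

$$F_0(a)=\int_0^{u_0}u\{\Pi(u)-n\}\sin(ua)\,du,\qquad F(a)=\int F_0\{a-\mu(y)\}f_X(y)\,dy.$$

Since $\sum_{\mathcal B}\sum_{i\ne j}e^{\mathrm iu(e_i-e_j)}=\Pi(u)-n$ is real,

$$E\{U(t)\mid\varepsilon\}=\int\frac1{b_n}K\Big(\frac{x-y}{b_n}\Big)F\{\mu(y)-t\}f_X(y)\,dy.\tag{A.12}$$

Work on the event $Q\ge2nu_0^3$, on which $n\int_0^{u_0}u^2du\le Q/6$. The function $F_0$ is odd, and A5 gives

$$F_0'(a)\ge Q\cos1-Q/6\ge Q/3,\qquad|a|\le4M.$$

Hence $F'\ge Q/3$ on $[-3M,3M]$ and $F(-M)\le0\le F(M)$. So $F$ has a unique zero $c_n$ in $[-M,M]$, and this zero does not depend on $x$.

All derivatives of $F$ of positive order are bounded by $7Q/6$. For $|t|\le2M$, the function $y\mapsto F\{\mu(y)-t\}f_X(y)$ therefore has $s$-Hölder norm at most $CQ$ near $x$. By A4 and (A.12),

$$\Xi:=\sup_{|t|\le2M}\big|U(t)-f_X(x)F\{\mu(x)-t\}\big|\le CQb_n^s+\sup_{|t|\le2M}|U_0(t)|.$$

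The point $t_*=\mu(x)-c_n$ lies in $[-2M,2M]$, so $|U\{\check\mu(x)\}|\le|U(t_*)|\le\Xi$. It follows that $f_X(x)|F\{\mu(x)-\check\mu(x)\}|\le2\Xi$. Using the lower bound on $F'$ and then Lemmas 4 and 5,

$$|\check\mu(x)-\mu(x)+c_n|\le\frac{6\,\Xi}{f_X(x)Q}=O_P\Big\{b_n^s+\frac{(nT^{1-H}\Sigma_T/b_n)^{1/2}}{n\Sigma_T}\Big\}=O_P\big\{b_n^s+(Nb_n)^{-1/2}\big\}.$$

The same bound holds at $x_0$ with the same $c_n$. Subtracting the two gives the theorem. □
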